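\documentclass[11pt,a4paper]{article}

\usepackage{amssymb}
\usepackage{amsmath, amsthm}
\usepackage{geometry}

\def\RR{{\bf R}}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}

\title{On augmentation games for linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the uncrossing game, Red moves a solution of a linear program along a direction,
and his opponent Blue decides which variable vanishes.
We study this game for an arbitrary linear program in standard form with a feasible dual,
where Red sees only supports and has to reach an optimal solution.
We show that Blue can force exponentially many iterations,
even for the dual of a skew-supermodular cut-covering LP.
The construction also gives degenerate linear programs on which one tie-breaking rule
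makes the simplex method exponential for \emph{every} entering rule.
In contrast, if Blue's answers come from an actual solution hidden from Red,
then Red wins with $|F|+O(m^7\log^2 n)$ circuit steps,
for every real $m\times n$ matrix and every initial support $F$.
This is an analogue of the Edmonds--Karp theorem for linear programming.
That strategy need not be efficiently computable.
For integer data we give a polynomial time strategy,
whose number of steps also depends on the bit length of the matrix entries.
\end{abstract}

\section{Introduction}
Let $A$ be a real $m\times n$ matrix of rank $m$, where $n\geq 2$, and let $f\in\RR^n$.
For $b\in\RR^m$ consider the linear program
\[
{\rm LP}(b):\qquad \mbox{maximize } f\cdot\lambda \quad \mbox{subject to } A\lambda=b,\ \lambda\geq 0.
\]
We always assume that its dual is feasible;
equivalently, $f\cdot g\leq 0$ for all nonnegative $g\in\ker A$.
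The support, the positive support and the negative support of a vector $g$
are written $\supp g$, $\supp^+g$ and $\supp^-g$.
A {\em circuit} is a nonzero vector of $\ker A$ with minimal support.
For a set $F$ of column indices, a {\em direction for $F$} is a vector $g\in\ker A$ with $\supp^-g\subseteq F$.
We call $F$ {\em optimal} if $f\cdot g\leq 0$ for all directions $g$ for $F$.
Whatever $b$ is, a feasible solution of ${\rm LP}(b)$ is optimal exactly when its support is.
This leads to the following game.
\begin{description}
	\item[Augmentation game for $(A,f)$]
	\item[Input:] A set $F\subseteq\{1,2,\ldots,n\}$.
	\item[Step 1:] If $F$ is optimal, the game ends with a win for Red.
	\item[Step 2:] Red names a direction $g$ for $F$ with $f\cdot g\geq 0$ and $\supp^-g\neq\emptyset$,
	and adds $\supp^+g$ to $F$.
	\item[Step 3:] Blue deletes a nonempty subset of $\supp^-g$ from $F$, and play resumes at {\bf step 1}.
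\end{description}
Both players know $A$, $f$ and the history of the play.
Blue is {\em honest} if she starts with a vector $\lambda\geq 0$ of support $F$, unknown to Red,
and answers each $g$ by making the {\em maximal step}:
she replaces $\lambda$ by $\lambda+\alpha g$ for the largest $\alpha$ that keeps it nonnegative,
and deletes the indices that vanish.
A strategy against honest Blue is thus an augmentation rule for ${\rm LP}(b)$
that never reads $b$, the values of the variables, or the step lengths.

Two classical results are polynomial strategies against \emph{arbitrary} Blue.
The first is the shortest augmenting path rule of Edmonds and Karp~\cite{EK72} for maximum flows,
whose analysis uses only that some arc of the path is saturated.
The second concerns uncrossing.
Let $G=(V,E)$ be a graph, and let $f$ be a nonnegative function on the bi-partitions $\{X,V\setminus X\}$ of $V$
that is {\em skew-supermodular}, meaning that
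\[
f(X)+f(Y)\leq\max\{f(X\cap Y)+f(X\cup Y),\ f(X\setminus Y)+f(Y\setminus X)\}
\]
for all $X,Y$.
The cut-covering LP asks for cheapest edge-weights $x\geq0$ with $x(\delta X)\geq f(X)$ on every cut $\delta X$.
Its dual, which we call the {\em cut-packing LP}, has the form ${\rm LP}(b)$.
It has a row for each edge, the incidence vector of $\delta X$ as a column of profit $f(X)$
for each nontrivial bi-partition, and a slack column for each edge.
Uncrossing a pair $X,Y$ is a step along a direction with negative support $\{X,Y\}$.
If Red is confined to these directions and only has to make the support laminar,
we get the {\em uncrossing game}, on which our game is modelled.
It goes back to Hurkens, Lov\'asz, Schrijver and Tardos~\cite{HLST} and Karzanov~\cite{Kar96},
and Hirai~\cite{Hirai} proved that Red wins it in $O(|V|^3|F|)$ iterations.
Hirai went on to suggest that there may be a primal-dual algorithm,
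in the style of the blossom algorithm, for these LPs.

It is natural to ask how far this way of obtaining strongly polynomial bounds reaches.
Can Red optimize, and not only uncross? Can he do so for every linear program?
We answer both questions. Against arbitrary Blue the answer is no.

\begin{Thm}\label{thm:lower}
	For every $d\geq1$ there are instances of the following two kinds in which Blue,
	deleting one index at a time, can force Red to use at least $2^d$ iterations.
	\begin{itemize}
		\item[{\rm (a)}] $A$ has at most $18d+1$ columns and entries in $\{0,\pm1,\pm2\}$, and $f$ is a unit vector.
		\item[{\rm (b)}] $(A,f)$ is the cut-packing LP of a skew-supermodular function
		on a graph with $O(d)$ vertices and edges,
		and the input consists of a laminar family and all slack columns.
	\end{itemize}
\end{Thm}

Against honest Blue the answer is yes, with no condition on the matrix.

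\begin{Thm}\label{thm:upper}
	\begin{itemize}
		\item[{\rm (a)}] For every $(A,f)$, Red has a strategy that uses only circuits
		and beats every honest Blue within $|F|+O(m^7\log^2n)$ iterations.
		\item[{\rm (b)}] Suppose that $A$ has integer entries of at most $L$ bits and that $f$ is rational.
		Then Red has a strategy that uses only circuits, runs in time polynomial in the size of $(A,f)$,
		and beats every honest Blue within $|F|+(mL)^{O(1)}$ iterations.
	\end{itemize}
\end{Thm}

Part (a) bounds the number of iterations only; we do not claim that its strategy can be computed efficiently.
The closest earlier rule that looks only at supports is steepest descent along circuits,
studied by De Loera, Hemmecke and Lee~\cite{DHL15} following Bland.
Ekbatani, Natura and V\'egh~\cite{ENV22} bounded its number of steps by a polynomial in $n$
and the largest ratio $\kappa$ between two nonzero entries of a circuit,
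which can be exponential even for $\{0,1\}$-matrices.
Bounds with $\log\kappa$ in place of $\kappa$ were known for rules that read the current solution~\cite{DKNV24}.
Natura~\cite{Natura} proved that circuit walks of strongly polynomial length exist,
by a construction that uses both the current solution and the target.
Our proof combines his walks with a technique from learning theory.

Section~\ref{sec:proof} contains the proofs.
Section~\ref{sec:implications} applies them to the cut-packing LP and to the simplex method.
In particular, we show there that no entering rule alone, and no leaving rule alone,
can prevent exponentially long sequences of degenerate pivots.

\section{Proofs}\label{sec:proof}
Paragraphs 1 and 2 prove Theorem~\ref{thm:lower}, and paragraphs 3 and 4 prove Theorem~\ref{thm:upper}.

\paragraph{1.}
The core of the lower bound is a game on linear forms.
Let $P_0,P_1,Q_1,\ldots,P_d,Q_d$, in this order, be the coordinate functions of $\RR^{2d+1}$, and put $Q_0:=0$.
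The coordinates other than $P_0$ are called {\em nodes}.
Let $\Phi$ be the set of the forms
\begin{equation}\label{eqn:forms}
sP_k-s'P_{k-1},\qquad sP_k-s'Q_{k-1},\qquad 2sQ_k-s'P_{k-1}-s''Q_{k-1},
\end{equation}
where $1\leq k\leq d$ and $s,s',s''\in\{1,-1\}$. Thus $|\Phi|\leq16d$.
The {\em head} of such a form is its node $P_k$ or $Q_k$, and its {\em side} is $s$.
Forms of the first and second kind also have a {\em tail}, namely $P_{k-1}$ and $Q_{k-1}$ respectively.
A set $U\subseteq\Phi$ is {\em one-sided} if any two of its forms with the same head have the same side.
We note that
\begin{equation}\label{eqn:escape}
\mbox{if $U$ is one-sided, there is $z$ with $P_0(z)=1$ and $\ell(z)\geq0$ for all $\ell\in U$.}
\end{equation}
To see this, go through the nodes in order, and give each one a value of large magnitude
whose sign is the side of the forms of $U$ with that head.
We will use the one-sided sets
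\begin{align*}
B_0&:=\{P_1\}\cup\{P_k-P_{k-1}\mid 2\leq k\leq d\}\cup\{2Q_k-P_{k-1}-Q_{k-1}\mid 1\leq k\leq d\},\\
U_0&:=B_0\cup\{2Q_1+P_0\}.
\end{align*}

\begin{Lem}\label{lem:core}
	Start with a set $U\subseteq U_0$.
	In each round, Red names a point $z\neq0$ and a set $U'\subseteq U$ of forms that vanish at $z$,
	Blue names a form $\ell\in\Phi$ with $\ell(z)<0$, and $U$ becomes $U'\cup\{\ell\}$.
	Then Blue can keep $U$ one-sided for $2^d-1$ rounds.
\end{Lem}

Blue will run the Gray code counter of the Klee--Minty cube~\cite{KM72}.
We write it with maxima and averages,
in the spirit of the policy iteration examples of Melekopoglou and Condon~\cite{MC94}.
The signs in (\ref{eqn:forms}) make the counter act on absolute values,
and this is what leaves Red no shortcut.

\begin{proof}
	Blue keeps an integer $\theta$, initially $0$, with binary digits $\theta_1,\ldots,\theta_d$,
	where $\theta_1$ is the most significant. Put $\theta_0:=1$.
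	The counter determines a point $y\geq0$ by $P_0(y)=1$ and
	\[
	P_k(y)=\begin{cases}
	\max\{P_{k-1}(y),Q_{k-1}(y)\} & \mbox{if }\theta_k=1,\\
	\min\{P_{k-1}(y),Q_{k-1}(y)\} & \mbox{if }\theta_k=0,
	\end{cases}
	\qquad Q_k(y)=\frac{P_{k-1}(y)+Q_{k-1}(y)}2.
	\]
	By induction, $P_k(y)-Q_k(y)$ is $2^{-k}$ if $\theta_k=1$ and $-2^{-k}$ if $\theta_k=0$.
	Hence exactly one of $P_{k-1}$ and $Q_{k-1}$ takes the value $P_k(y)$ at $y$.
	We call it the {\em current tail} of $P_k$; it is $P_{k-1}$ if and only if $\theta_k=\theta_{k-1}$.
	Blue maintains the following property, which $U_0$ has for $\theta=0$.
	\begin{itemize}
		\item[(I)] $U$ is one-sided, and $w(y)\leq P_k(y)$ whenever $U$ contains a form with head $P_k$ and tail~$w$.
	\end{itemize}

	Suppose that $\theta<2^d-1$ and that Red names $z$ and $U'$. Let $t:=|P_0(z)|$.
	For each node $v$, let $s_v$ be the side of the forms of $U'$ with head $v$.
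	If there is no such form, choose $s_v\in\{1,-1\}$ with $s_vv(z)\leq0$.
	Call $v$ {\em exact} if $s_vv(z)=t\,v(y)$.

	Consider a node $v$ such that all earlier nodes are exact.
	Then $|u(z)|=t\,u(y)$ for every earlier node $u$, and also for $u=P_0,Q_0$. We claim that
	\begin{equation}\label{eqn:below}
	s_vv(z)\leq t\,v(y).
	\end{equation}
	If no form of $U'$ has head $v$, the left side is nonpositive and the claim holds.
	If $v=P_k$ and $U'$ contains a form with head $v$ and tail $w$, then this form vanishes at $z$, and (I) gives
	\begin{equation}\label{eqn:chain}
	s_vv(z)\leq|w(z)|=t\,w(y)\leq t\,v(y).
	\end{equation}
	If $v=Q_k$ is the head of a form of $U'$, then likewise
	$2s_vv(z)\leq|P_{k-1}(z)|+|Q_{k-1}(z)|=2t\,v(y)$. This proves (\ref{eqn:below}).

	{\em Case 1: some node is not exact.}
	Let $v$ be the first one, so that (\ref{eqn:below}) is strict.
	Blue names a form with head $v$ and side $s_v$, using the current tail if $v$ is some $P_k$.
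	She chooses $s',s''$ so that the subtracted terms are nonnegative at $z$.
	The value of this form at $z$ is $s_vv(z)-t\,v(y)$ or twice that, so it is negative.
	She leaves $\theta$ unchanged, and (I) continues to hold.

	{\em Case 2: all nodes are exact.}
	Then $t>0$, because $z\neq0$.
	Equality holds throughout (\ref{eqn:chain}), so every form of $U'$ that has a tail has the current tail of its head.
	Let $k$ be the last position with $\theta_k=0$,
	and let $w\in\{P_{k-1},Q_{k-1}\}$ be the tail of $P_k$ that is not current. Then $w(y)>P_k(y)$.
	Blue names the form with head $P_k$, side $s_{P_k}$, tail $w$ and $s'w(z)>0$.
	Its value at $z$ is $t(P_k(y)-w(y))<0$, and $U$ remains one-sided.
	She then adds $1$ to $\theta$.
	This flips exactly the digits $\theta_k,\ldots,\theta_d$, so the current tail of $P_j$ is unchanged for $j\neq k$.
	For those heads the inequality in (I) holds with equality at the new point $y$.
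	For the head $P_k$ it holds for both tails, since now $\theta_k=1$.

	The counter increases by at most one in a round, so Blue can play $2^d-1$ rounds in this way.
\end{proof}

We now prove Theorem~\ref{thm:lower}(a).
Take a column for each coordinate of $\RR^{2d+1}$ and a slack column for each $\ell\in\Phi$.
Take a row for each $\ell$, saying that its slack equals the value of $\ell$ on the first $2d+1$ variables. Then
\begin{equation}\label{eqn:kernel}
\ker A=\{(z,(\ell(z))_{\ell\in\Phi})\mid z\in\RR^{2d+1}\}.
\end{equation}
Let $f$ be the unit vector of $P_0$.
The dual is feasible, because the forms $P_1-P_0$ and $-P_1-P_0$ sum to $-2P_0$.
The input $F$ is the set of all columns.
Blue deletes only slack columns; let $U$ be the set of forms whose slack is not in $F$.
A move of Red corresponds to a point $z\neq0$,
and after step~2 the forms remaining in $U$ are those that vanish at $z$.
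Blue deletes the slack of the form given by Lemma~\ref{lem:core}.
By (\ref{eqn:escape}), $F$ is not optimal as long as $U$ is one-sided.
So Red has not won after $2^d-1$ iterations.

\paragraph{2.}
For Theorem~\ref{thm:lower}(b) we realize the forms of $\Phi$, up to a small error, as the slacks of edges.
We first build a graph $G$ with auxiliary edge-weights $x$.
To {\em link} two vertices $i,j$ means to add three paths of the form $i\alpha\beta j$,
each with two new inner vertices $\alpha,\beta$ and with weight $3$ on each edge.
\begin{itemize}
	\item There is a vertex $[0]$. For each of the $2d+1$ coordinates $w$
	there are two {\em master} vertices $[w]$ and $[-w]$.
	They are joined by an edge of weight $2$, and each is linked to $[0]$.
	We read $[\pm Q_0]$ as $[0]$.
	\item For each form $\ell=a-a'$ of the first two kinds in (\ref{eqn:forms}), where $a=sP_k$,
	there is an edge $e_\ell$ of weight $0$ joining $[-a]$ and $[a']$.
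	\item For each form $\ell=2a-a'-a''$ of the third kind, where $a=sQ_k$,
	there is a {\em triple} of new vertices $h,u,v$.
	Edges of weight $2$ join them to $[-a]$, $[-a']$, $[-a'']$ respectively.
	The vertex $h$ is linked to $u$ and to $v$, and $e_\ell:=uv$ is an edge of weight $0$.
	Let $C_\ell$ consist of $h,u,v$ and the inner vertices of these two links.
\end{itemize}
The graph is connected and has $O(d)$ vertices and edges.
Let ${\cal L}$ be the laminar family consisting of the singletons of the masters,
the sets $\{u\},\{v\},C_\ell$ for each triple,
and the sets $\{\alpha\},\{\beta\},\{\alpha,\beta\}$ for each path of a link.

We claim that $x(\delta X)\geq6$ for every nontrivial bi-partition, with equality only for members of ${\cal L}$.
If $X$ separates two linked vertices, then $x(\delta X)\geq9$.
Otherwise we may assume that $X$ contains neither $[0]$ nor a master, and $X$ splits no triple.
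Each triple inside $X$ then contributes $6$ to $x(\delta X)$.
So does each path of a link that has an inner vertex separated from its ends.
There is at least one such contribution,
and if there is only one, then $X$ is a set $C_\ell$, $\{\alpha\}$, $\{\beta\}$ or $\{\alpha,\beta\}$.
This proves the claim.

Let $M$ be a positive integer to be fixed below.
Set $f(X):=Mx(\delta X)$ for $X\in{\cal L}$ and $f(X):=6M$ for the other nontrivial bi-partitions,
and then add $1$ to $f(\{[P_0]\})$. The trivial bi-partition gets the value $0$.
On nontrivial bi-partitions we have $f\geq6M$, with equality unless one side is a singleton.
It follows that $f$ is skew-supermodular.
Indeed, if $X$ and $Y$ cross, then $f(X)=f(Y)=6M$ and the four sets on the right of the inequality are nontrivial.
If they do not cross, one of the two pairs on the right is $X,Y$ itself, as a pair of bi-partitions.

A vector $g\in\ker A$ has arbitrary entries $g_X$ and slack entries $g_e=-\sum_{X:\,e\in\delta X}g_X$.
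Define $z\in\RR^{2d+1}$ by $w(z):=g_{\{[w]\}}$.
The columns $X\notin{\cal L}$ and the slack columns of the edges with $x(e)>0$ are called {\em guards}.

The map sending $g$ to $z$ and the guard entries of $g$ is a linear bijection.
To invert it, we solve for the entries $g_X$ with $X\in{\cal L}$ one after another.
The edge joining $[w]$ and $[-w]$ determines $g_{\{[-w]\}}$.
The edges of weight $2$ at $h,u,v$ then determine $g_{C_\ell},g_{\{u\}},g_{\{v\}}$.
Finally, the three edges of a path of a link determine the three pairwise sums of
$g_{\{\alpha\}},g_{\{\beta\}},g_{\{\alpha,\beta\}}$, and hence these entries.
When all guard entries are zero, this gives $g_{\{[a]\}}=a(z)$ for every vertex $[a]$, and
\[
g_{C_\ell}=a(z),\qquad g_{\{u\}}=a'(z)-a(z),\qquad g_{\{v\}}=a''(z)-a(z)
\]
for every triple. In that case $g_{e_\ell}=\ell(z)$ for all $\ell\in\Phi$.
Let $\gamma(g)$ be the sum of the absolute values of the guard entries.
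By linearity there is a constant $C$, depending on $d$ but not on $M$, such that
\begin{equation}\label{eqn:error}
|g_{e_\ell}-\ell(z)|\leq C\gamma(g)\qquad(g\in\ker A,\ \ell\in\Phi).
\end{equation}
Since $\sum_Xx(\delta X)g_X=-\sum_ex(e)g_e$, the objective is
\begin{equation}\label{eqn:objective}
f\cdot g=P_0(z)-M\sum_{e\in E}x(e)g_e-M\sum_{X\notin{\cal L}}(x(\delta X)-6)g_X.
\end{equation}
Every guard has a coefficient of at most $-M$ here.

Let $\|\cdot\|$ be the maximum norm. There is $\eta>0$ with the following property:
\begin{itemize}
	\item[(R)] for each $z\neq0$ there is $z'\neq0$ such that,
	for all $\ell\in\Phi$ with $\ell(z')\neq0$, the number $\ell(z)$ has the sign of $\ell(z')$
	and satisfies $|\ell(z)|>\eta\|z\|$.
\end{itemize}
Indeed, each point $z'$ of the unit sphere serves all $z$ in a neighbourhood of itself for some $\eta>0$,
and finitely many of these neighbourhoods cover the sphere. We fix $M\geq C/\eta$.

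The input is $F={\cal L}\cup E$.
Blue will delete only guards and edges $e_\ell$. Let $U:=\{\ell\mid e_\ell\notin F\}$.
Suppose that Red plays $g$.
If some guard entry of $g$ is negative, Blue deletes that guard; this can only make $U$ smaller.
Otherwise $f\cdot g\geq0$ and (\ref{eqn:objective}) give $\gamma(g)\leq\|z\|/M$.
In particular $z\neq0$, since $g\neq0$.
Take $z'$ as in (R).
By (\ref{eqn:error}), $g_{e_\ell}$ has the sign of $\ell(z')$ whenever $\ell(z')\neq0$.
The forms that remain in $U$ after step~2 have $g_{e_\ell}=0$, so they vanish at $z'$.
Lemma~\ref{lem:core}, applied with the point $z'$, gives a form $\ell$ with $\ell(z')<0$.
Then $g_{e_\ell}<0$, and Blue deletes $e_\ell$.

In this way $U$ stays one-sided for $2^d-1$ iterations.
While it does, take $z$ from (\ref{eqn:escape}) and set all guard entries to zero.
The resulting $g$ is a direction for $F$, and $f\cdot g=1$ by (\ref{eqn:objective}).
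So $F$ is not optimal, and Theorem~\ref{thm:lower} is proved.

\paragraph{3.}
We turn to honest Blue. A set of columns is {\em independent} if it is linearly independent.
The next lemma tells Red what to do if he knows $b$.
The statement and the idea of its proof are due to Natura~\cite{Natura}.
We include a proof of the version that we need.

\begin{Lem}\label{lem:walk}
	From any feasible solution of ${\rm LP}(b)$ with independent support,
	an optimal solution can be reached by at most $T=O(m^2\log 2m)$ maximal steps
	along circuits $g$, each of which is a legal move of Red.
	The initial solution and all these circuits are supported in one set of at most $2m$ columns.
	For rational data the walk can be found in polynomial time.
\end{Lem}

\begin{proof}
	Let $\mu$ be a basic optimal solution, let $N:=\{i\mid\mu_i=0\}$, and let $k:=2m$.
	All vectors below are supported in the union of the initial support and $\supp\mu$,
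	which has at most $k$ elements.
	We use the standard {\em conformal decomposition}:
	such a vector $w\in\ker A$ is a sum of at most $k$ circuits $g$,
	each satisfying $g_iw_i\geq0$ and $|g_i|\leq|w_i|$ for all $i$.
	By complementary slackness, $f\cdot g\geq0$ for every $g\in\ker A$ that is nonpositive on $N$,
	and a feasible solution that vanishes on $N$ is optimal.
	Every circuit that we use will be nonpositive and nonzero on $N$.

	Call an index $i$ {\em trapped} if the current solution $\lambda$ has $\lambda_i\leq k\mu_i$.
	At most $k$ indices are not trapped at the start.
	We work in phases. No index ever ceases to be trapped,
	and a phase ends as soon as a new index is trapped.
	So after at most $k$ phases $\lambda$ vanishes on $N$, and we stop.

	Let $\rho$ be the solution at the start of a phase.
	Put $\phi(w):=\sum_{i\in N,\,\rho_i>0}w_i/\rho_i$ and $\epsilon:=1/(8k^3)$.
	While $\phi(\lambda)>\epsilon$, decompose $\mu-\lambda$ conformally,
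	choose a circuit $g$ of the decomposition with $\phi(g)\leq-\phi(\lambda)/k$, and make the maximal step.
	Its length $\alpha$ is at least $1$ because $\lambda+g\geq0$,
	and at most $k$ because $\phi(\lambda+\alpha g)\geq0$.
	If $g_i>0$, then $\lambda_i+\alpha g_i\leq\lambda_i+k(\mu_i-\lambda_i)\leq k\mu_i$,
	so trapped indices stay trapped.
	Each step multiplies $\phi(\lambda)$ by at most $1-1/k$, and $\phi(\rho)\leq k$.
	Hence there are $O(k\log k)$ such steps.

	Suppose that $\phi(\lambda)\leq\epsilon$ and no new index has been trapped.
	Choose $q\in N$ with $\rho_q>0$. Then $0<\lambda_q\leq\epsilon\rho_q$. Put
	\[
	w:=\epsilon(\mu-\rho)+2k\epsilon(\mu-\lambda).
	\]
	This vector is nonpositive on $N$, and $w_q\leq-\lambda_q$.
	Take a circuit $g$ with $g_q\leq-\lambda_q/k$ from a conformal decomposition of $w$.
	The maximal step along $g$ has length $\alpha\leq k$.

	Let $i$ be trapped, so that $\rho_i,\lambda_i\in[0,k\mu_i]$. If $\mu_i=0$, then $g_i=0$.
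	Otherwise $|w_i|\leq(1+2k)\epsilon k\mu_i<\mu_i/(2k)$, and therefore $|\alpha g_i|<\mu_i/2$.
	Moreover, $|\mu_i-\rho_i|\leq k\mu_i$ shows that
	$w_i\geq0$ if $\lambda_i\leq\mu_i/2$, and that $w_i\leq0$ if $\lambda_i\geq3\mu_i/2$.
	Thus a trapped variable that decreases is positive before and after the step,
	and one that increases ends below $2\mu_i\leq k\mu_i$.
	Variables that are not trapped are positive, so $g$ is a legal move.
	The variable that vanishes was not trapped and now is, which ends the phase.

	For rational data, $\mu$ and the decompositions can be computed in polynomial time.
	A step has the form $\lambda\mapsto\lambda-(\lambda_i/g_i)g$,
	and the entries of $g/g_i$ are ratios of subdeterminants of $A$.
	So all numbers in the walk have polynomial size.
\end{proof}

\paragraph{4.}
Red does not know $b$. He will guess it, follow the walk for his guess, and learn from the first unexpected answer.
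This is the cutting plane approach to learning from counterexamples of Maass and Tur\'an~\cite{MT94};
Bei, Chen and Zhang~\cite{BCZ15} used a related idea for linear programs with hidden constraints.
In our setting each attempt changes the hidden solution, and Red cannot undo it.
He therefore returns to an independent support after each attempt.
There the hidden solution is determined by $b$ and the support,
so that a single finite arrangement of hyperplanes describes all attempts.

If $F$ is dependent, Red plays a circuit $g$ with $\supp g\subseteq F$.
By dual feasibility, one of $g$ and $-g$ is a legal move, and it makes $F$ smaller.
So he can make $F$ independent within $|F|$ iterations. We call this {\em cleaning}, and he begins the game with it.

A {\em record} is a sequence $\sigma=(F_0,g^1,F_1,\ldots,g^j,F_j)$, with $0\leq j\leq T$,
in which $F_0$ is independent, each $g^r$ is a circuit,
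$F_r$ arises from $F_{r-1}$ and $g^r$ by steps 2 and 3,
and $F_0$ and the supports of all $g^r$ lie in one set of at most $2m$ columns.
Circuits are taken up to positive multiples.
A point $c\in\RR^m$ {\em follows} $\sigma$ if ${\rm LP}(c)$ has a feasible solution with support $F_0$,
and the maximal steps from it along $g^1,\ldots,g^j$ produce the supports $F_1,\ldots,F_j$.

Given $\sigma$, fix a basis containing $F_0$ and indices $i_r\in F_{r-1}\setminus F_r$.
Let $\Lambda^0(c)$ be the basic solution of $A\lambda=c$ for that basis, and let
\[
\Lambda^r(c):=\Lambda^{r-1}(c)-\frac{\Lambda^{r-1}_{i_r}(c)}{g^r_{i_r}}\,g^r\qquad(r=1,\ldots,j).
\]
These maps are linear. By induction on $r$, the point $c$ follows $\sigma$ if and only if
\begin{equation}\label{eqn:follow}
\Lambda^r_i(c)>0\ \ (i\in F_r),\qquad\Lambda^r_i(c)=0\ \ (i\notin F_r)\qquad(r=0,1,\ldots,j).
\end{equation}
In particular, the points that follow $\sigma$ form a convex set.

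Let $H$ be the set of the linear forms $\Lambda^r_i$ of all records.
A set of $2m$ columns has $2^{2m}$ subsets and supports at most $2^{2m+1}$ circuits.
Hence there are at most $(n+1)^{2m}2^{O(mT)}$ records, and $\log|H|=O(m^3\log n)$.
The forms of $H$ take at most $\sum_{i\leq m}2^i\binom{|H|}{i}\leq(2|H|+1)^m$ sign vectors on $\RR^m$.
Let $Z$ contain one point for each sign vector, so that $\log|Z|=O(m^4\log n)$.
By (\ref{eqn:follow}), the point $b^*\in Z$ with the sign vector of the true $b$
follows the same records as $b$.

Suppose that $F$ is independent. An {\em attempt with guess $c$} is the following procedure.
If $c$ does not follow the record $(F)$, Red does nothing.
Otherwise he takes the walk of Lemma~\ref{lem:walk} for ${\rm LP}(c)$, starting at the solution with support $F$.
He plays its circuits for as long as Blue's answers agree with its supports.
If they all agree, he reaches an optimal set and wins.
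At the first disagreement he stops and cleans $F$.
An attempt takes at most $T+2m$ iterations, and
\begin{itemize}
	\item[(C)] if Red does not win in the attempt, he obtains a record that $b$ follows and $c$ does not.
\end{itemize}

For part (a) we use the centerpoint theorem (see \cite[Section 1.4]{Mat02}):
for every finite nonempty $Z\subseteq\RR^m$ there is a point that lies in every convex set
containing more than $\frac m{m+1}|Z|$ points of $Z$.
Red uses such a point $c$ as his guess.
If the attempt fails, he removes from $Z$ all points that do not follow the record in (C).
The remaining points lie in a convex set that misses $c$, so $|Z|$ is multiplied by at most $\frac m{m+1}$.
The point $b^*$ is never removed.
Hence Red wins within $O(m^5\log n)$ attempts, each of $O(m^2\log n)$ iterations. This proves (a).

For part (b), scale each form of $H$ by a positive number so that its coefficients are integers.
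By the formula for $\Lambda^r$, we can do this with $(mL)^{O(1)}$ bits.
Let $Q$ be the polyhedron of all $c\in\RR^m$ such that, for each $h\in H$,
\[
h(c)\geq1\ \mbox{ if }h(b)>0,\qquad h(c)=0\ \mbox{ if }h(b)=0,\qquad h(c)\leq-1\ \mbox{ if }h(b)<0.
\]
It contains all large multiples of $b$.
We use \cite[Theorem 6.4.1]{GLS88}: if a polyhedron in $\RR^m$ is defined by inequalities of
encoding length at most a known number $\varphi$ and is given by a strong separation oracle,
then one can find a point in it, or decide that it is empty, in oracle-polynomial time in $m$ and $\varphi$.
Red runs this algorithm on $Q$, and answers a query $c$ by making an attempt with guess $c$.
If he does not win, then $c$ violates one of the conditions (\ref{eqn:follow}) for the record in (C), all of which hold for $b$.
This gives an explicit constraint of $Q$ that $c$ violates, which is a correct answer to the query.
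So either Red wins during one of $(mL)^{O(1)}$ queries, or the algorithm returns a point of $Q$.
That point follows the same records as $b$, and by (C) the attempt with it as guess wins.
By Lemma~\ref{lem:walk}, each attempt takes polynomial time.
This completes the proof of Theorem~\ref{thm:upper}.

\section{Implications}\label{sec:implications}
Consider the cut-packing LP of a skew-supermodular function on a connected simple graph.
Here $m=|E|$ and $\log n=O(|V|)$, so the bound of Theorem~\ref{thm:upper}(a) is polynomial
although there are exponentially many columns.
Following that strategy by Hirai's~\cite{Hirai}, we get from any feasible solution to a laminar optimal one
in a number of maximal steps polynomial in $|V|$ and $|F|$, all chosen from supports alone.
The intermediate solutions need not be laminar.
Theorem~\ref{thm:lower}(b) shows that the two stages differ in kind.
The uncrossing stage works whichever variables vanish.
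No augmentation method for the optimization stage, whether or not it preserves laminarity,
has a polynomial bound with that property.

An arbitrary Blue also occurs in the simplex method.
At a degenerate vertex several variables may tie in the ratio test, and any of them may leave the basis.
Cycling can be prevented by controlling either one of the two choices in a pivot.
The lexicographic leaving rule works with all entering choices,
and the entering rules of Magnanti and Orlin~\cite{MO88} work with all leaving choices.
Exponentially long sequences of degenerate pivots, known as {\em stalling},
have been exhibited for particular rules~\cite{Cun79}.
When both choices are controlled, a nonoptimal vertex can always be left
after fewer than $n$ degenerate pivots~\cite{KS24}.
The next theorem shows that control of one choice is never enough,
even with randomization, memory and unlimited computation.

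\begin{Thm}\label{thm:simplex}
	For every $d\geq1$, each of the following holds for some linear program in standard form
	with at most $18d+1$ variables and data in $\{0,\pm1,\pm2\}$, and for some initial feasible basis.
	\begin{itemize}
		\item[{\rm (a)}] There is a rule for breaking ties in the ratio test such that,
		however the entering variables are chosen,
		the simplex method needs at least $2^d$ pivots to reach a basis without an improving variable.
		\item[{\rm (b)}] The initial vertex is not optimal, and there is a rule for choosing an improving entering variable such that,
		however ties in the ratio test are broken, the first $2^d-1$ pivots are degenerate.
	\end{itemize}
	Both rules take polynomial time per pivot, and their only memory is a counter of $d$ bits.
\end{Thm}

\begin{proof}
	(a) Take $(A,f)$ from (\ref{eqn:kernel}) and $b=0$.
	The $2d+1$ forms of $U_0$ vanish together only at $z=0$,
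	so their slacks are the nonbasic variables of a basis. We start there.
	An entering variable determines a direction $g\neq0$ that vanishes on the other nonbasic variables,
	and all variables in $\supp^-g$ tie in the ratio test.
	A pivot is therefore a round of Lemma~\ref{lem:core}, with $U$ the nonbasic set
	and with Blue choosing the leaving variable.
	By (\ref{eqn:escape}) there is an improving variable as long as $U$ is one-sided.

	(b) Write $\ell[w]$ for the coefficient of the coordinate $w$ in $\ell$.
	Maximize $-\sum_{\ell\in\Phi}\ell[P_0]\lambda_\ell$ subject to
	\[
	\sum_{\ell\in\Phi}\ell[v]\lambda_\ell=0\ \mbox{ for all nodes }v,\qquad
	\lambda_0+\sum_{\ell\in\Phi}\lambda_\ell=1,\qquad\lambda\geq0.
	\]
	Each node is the head of exactly one form of $B_0$, so $\lambda_0$ and $B_0$ form a basis.
	Its vertex has $\lambda_0=1$ and value $0$.
	It is not optimal, since weights $1/2$ on $P_1-P_0$ and $-P_1-P_0$ give the value $1$.

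	For a basis formed by $\lambda_0$ and a set $B\subseteq\Phi$,
	let $z$ be the unique point with $P_0(z)=1$ at which all forms of $B$ vanish.
	The reduced cost of $\lambda_\ell$ is $-\ell(z)$.
	So the form $\ell$ that Blue names in Lemma~\ref{lem:core}, for this $z$ and $U'=B$, is improving, and we let it enter.
	A nondegenerate pivot would give a nonnegative combination of the forms of $B\cup\{\ell\}$
	equal to a negative multiple of $P_0$.
	By (\ref{eqn:escape}) this is impossible while $B\cup\{\ell\}$ is one-sided.
	Thus the pivot is degenerate, and the next basis is formed by $\lambda_0$ and a subset of $B\cup\{\ell\}$.
	That subset serves as $U'$ in the next round.
\end{proof}

Without ties the leaving variable is chosen honestly, and the argument of paragraph~4 applies.
Call $b$ {\em generic} if it is not in the span of $m-1$ columns of $A$.
Let $\Delta(A,f)$ be the least number such that, for every generic $b$ and every feasible basis,
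some sequence of at most $\Delta(A,f)$ improving pivots leads to an optimal basis.
No pivot rule can do better in the worst case, even if it knows $b$.

\begin{Prop}
	For every $(A,f)$ there is an entering rule, not necessarily efficiently computable,
	that sees only the sequence of bases visited and solves ${\rm LP}(b)$ in $O(m^3\log n)\cdot\Delta(A,f)$ pivots,
	for every generic $b$ and every initial feasible basis.
\end{Prop}

\begin{proof}
	For a basis $B$, let $K_B$ be the interior of the cone spanned by its columns.
	The columns span at most $n^{m-1}$ hyperplanes, and these cut $\RR^m$ into $n^{O(m^2)}$ open chambers.
	Let $Z$ contain one point of each chamber.
	Whenever a basis $B$ is visited, replace $Z$ by $Z\cap K_B$.
	The point in the chamber of $b$ is never removed.

	Let $c$ be a centerpoint of $Z$. It lies in the cone of the current basis.
	Choose a generic $c'$ so close to $c$ that every cone $K_B$ containing $c$ also contains $c'$.
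	Use the entering variables of a shortest improving pivot sequence for ${\rm LP}(c')$,
	until it ends or the basis $B'$ actually reached differs from the predicted one.
	In the first case the last basis has no improving variable, and we are done.
	In the second case $c'\notin K_{B'}$,
	because for a generic right-hand side the entering variable determines the next feasible basis.
	Then $c\notin K_{B'}$, so $|Z|$ has been multiplied by at most $\frac m{m+1}$,
	and we repeat the procedure from $B'$. This happens $O(m^3\log n)$ times.
\end{proof}

If no nonbasic reduced cost vanishes at any basis,
Kalai's bound on shortest monotone paths in polyhedra~\cite{Kalai92} gives $\Delta(A,f)=n^{O(\log n)}$.
In this case there is a quasi-polynomial entering rule that ignores a generic $b$,
whereas under adversarial tie-breaking no entering rule is subexponential in general.
The rule of Theorem~\ref{thm:simplex}(a) is built for its purpose,
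and we do not know whether a customary rule, such as taking the largest pivot element, can have the same effect.
We also do not know whether Theorem~\ref{thm:upper} holds for a strategy that,
like the rule of Edmonds and Karp, depends on the current support only.

\begin{thebibliography}{99}
\small

\bibitem{BCZ15}
X. Bei, N. Chen, and S. Zhang,
Solving linear programming with constraints unknown,
in: {\em Automata, Languages, and Programming (ICALP 2015)}, Springer, 2015.

\bibitem{Cun79}
W. H. Cunningham,
Theoretical properties of the network simplex method,
{\em Mathematics of Operations Research} {\bf 4} (1979), 196--208.

\bibitem{DKNV24}
D. Dadush, Z. K. Koh, B. Natura, and L. A. V\'egh,
On circuit diameter bounds via circuit imbalances,
{\em Mathematical Programming} {\bf 206} (2024), 631--662.

\bibitem{DHL15}
J. A. De Loera, R. Hemmecke, and J. Lee,
On augmentation algorithms for linear and integer-linear programming: from Edmonds--Karp to Bland and beyond,
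{\em SIAM Journal on Optimization} {\bf 25} (2015), 2494--2511.

\bibitem{EK72}
J. Edmonds and R. M. Karp,
Theoretical improvements in algorithmic efficiency for network flow problems,
{\em Journal of the ACM} {\bf 19} (1972), 248--264.

\bibitem{ENV22}
F. Ekbatani, B. Natura, and L. A. V\'egh,
Circuit imbalance measures and linear programming,
in: {\em Surveys in Combinatorics 2022}, Cambridge University Press, 2022.

\bibitem{GLS88}
M. Gr\"otschel, L. Lov\'asz, and A. Schrijver,
{\em Geometric Algorithms and Combinatorial Optimization}, Springer, Berlin, 1988.

\bibitem{Hirai}
H. Hirai,
On uncrossing games for skew-supermodular functions,
arXiv:1509.08575, 2015.

\bibitem{HLST}
C. A. J. Hurkens, L. Lov\'asz, A. Schrijver, and \'E. Tardos,
How to tidy up your set-system?,
in: {\em Combinatorics (Eger, 1987)}, North-Holland, Amsterdam, 1988, pp. 309--314.

\bibitem{Kalai92}
G. Kalai,
Upper bounds for the diameter and height of graphs of convex polyhedra,
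{\em Discrete \& Computational Geometry} {\bf 8} (1992), 363--372.

\bibitem{Kar96}
A. V. Karzanov,
How to tidy up a symmetric set-system by use of uncrossing operations,
{\em Theoretical Computer Science} {\bf 157} (1996), 215--225.

\bibitem{KM72}
V. Klee and G. J. Minty,
How good is the simplex algorithm?,
in: {\em Inequalities III}, Academic Press, New York, 1972, pp. 159--175.

\bibitem{KS24}
K. Kukharenko and L. Sanit\`a,
On the number of degenerate simplex pivots,
in: {\em Integer Programming and Combinatorial Optimization (IPCO 2024)}, Springer, 2024.

\bibitem{MT94}
W. Maass and G. Tur\'an,
How fast can a threshold gate learn?,
in: {\em Computational Learning Theory and Natural Learning Systems, Vol. I}, MIT Press, 1994, pp. 381--414.

\bibitem{MO88}
T. L. Magnanti and J. B. Orlin,
Parametric linear programming and anti-cycling pivoting rules,
{\em Mathematical Programming} {\bf 41} (1988), 317--325.

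\bibitem{Mat02}
J. Matou\v{s}ek,
{\em Lectures on Discrete Geometry}, Springer, New York, 2002.

\bibitem{MC94}
M. Melekopoglou and A. Condon,
On the complexity of the policy improvement algorithm for Markov decision processes,
{\em ORSA Journal on Computing} {\bf 6} (1994), 188--192.

\bibitem{Natura}
B. Natura,
Circuit diameter of polyhedra is strongly polynomial,
arXiv preprint, 2026.

\end{thebibliography}
\end{document}
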